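# Phonemes Are Exponentially Easier to Learn than Words: Log-linear Listeners Observed One Independent Segment at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner hears one segment of a spoken word and is told which word it was. Wang et al. (2022) train on such examples and argue that phonemes should be easier to learn than words. We prove a form of this claim for log-linear listeners with unbounded weights and $M$ words. Utterances consist of $T$ independent segments with known positions, drawn from finite alphabets with probabilities bounded below.

Every phonemic contrast of strength $\epsilon$ can be detected from $\mathrm{poly}(M,T,1/\epsilon)$ examples. Learning to recognize the words to a small constant error takes $\exp(\Theta(MT\log T))$ examples in the worst case, provided $C\log M\le T\le 2^M$. Over all word lengths, and apart from a factor $T^2$, the worst-case cost is $\exp(M^{(1+o(1))M})$ at small constant error and $(1/\epsilon)^{\Theta((\log\log(1/\epsilon))^{M-1})}$ for fixed $M$. These results follow from matching upper and lower bounds on the stability of Chow's theorem with many classes.

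## 1 Introduction

Speech technology for an unwritten language needs discrete units that can be learned with little supervision. Words and phonemes are the two natural candidates, and linguistics defines the second through the first.

**Definition 1.** *(Substitution criterion, after Swadesh (1934)) Two sounds available in the same position belong to one phoneme if exchanging them never affects which word a listener hears.*

Wang et al. (2022) replace this test with a statistical one: two segments belong to one phoneme if they induce the same posterior over words. Their information quantizer therefore needs only single segments paired with word labels. They prove a recovery guarantee for the statistical inventory and obtain strong results on English and Mboshi.

Two claims motivate their approach. The first is that the statistical and linguistic criteria nearly agree. The second is that phonemes need fewer examples than words. They support the first with an implication that quantifies over all possible posteriors of the surrounding segments, and the second by comparing the number of phonemes with the number of words. Neither argument says how much single-segment posteriors reveal about a given listener.

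We answer this question for listeners that combine independent segments log-linearly, with finite alphabets and no rare segments.

1. The two criteria agree exactly. Their quantitative versions differ by a factor of at most $M-1$, so phonemic contrasts can be detected from polynomially many examples.
2. The same posteriors determine the listener's response to every utterance. We give upper bounds on the precision needed, including one that is independent of word length.
3. We prove matching lower bounds. In the worst case, recognizing words costs exponentially many examples in $M$ even for words of length $O(\log M)$. It costs doubly exponentially many when length is unrestricted.

## 2 Related works

Learning from one attribute and a label is the restricted-focus-of-attention model of Ben-David and Dichterman (1998). For two classes on the Boolean cube, the observable statistics are the Chow parameters, which determine a halfspace (Chow, 1961). Quantitative versions are due to Birkendorf et al. (1998), Goldberg (2006) and O'Donnell and Servedio (2011).

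The closest work is De et al. (2014). They show that precision $\epsilon^{O(\log^2(1/\epsilon))}$ suffices for two classes. Using the threshold function of Håstad (1994), they also show that precision $\epsilon^{\Omega(\log\log(1/\epsilon))}$ is necessary. Our upper bound meets their lower bound at $M=2$, but our subject is the dependence on $M$. Diakonikolas and Kane (2019) treat higher-degree thresholds, again with two classes. Diakonikolas et al. (2026) learn multiclass linear rules under Gaussian inputs from complete examples.

The multiclass problem does not reduce directly to the binary one. The statistics record each word's net gain or loss, so exchanges between one pair of words can cancel exchanges between other pairs. The resulting compounding of errors resembles that in error bounds for semidefinite systems (Sturm, 2000).

Our upper bound uses an inverse Littlewood–Offord lemma. Its proof follows Nguyen and Vu (2011) in combining Fourier level sets with a Freiman-type theorem, here that of Gowers et al. (2025). It follows Rudelson and Vershynin (2008) in studying lattice points near a line. Combining anticoncentration with linear programming to reduce weights appears in Diakonikolas and Servedio (2009).

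## 3 Learning from Labelled Segments

### 3.1 Notation

An utterance is $X=(X_1,\dots,X_T)$, where $X_t$ lies in a finite set $\mathbb X_t$ and $T\ge2$. The words are $0,\dots,M-1$, with $M\ge2$. A *listener* $g$ reports word $y$ on utterance $x$ with probability $g_y(x)$. We compare listeners by
$$\mathrm{dist}(f,g)=\mathbb E\,\mathrm{TV}(f(X),g(X)),$$
where TV is total variation distance. A function is *additive* if it has the form $\sum_t s_t(x_t)$.

**Assumption 1.** *(log-linearity) The listener has the form $g_y(x)\propto e^{s_y(x)}$ with additive scores $s_y$, or is a limit of such listeners. We call this class $\mathcal G$.*

**Assumption 2.** *(independence) The segments are independent, with a known law.*

**Assumption 3.** *(no rare segments) Each value of each $X_t$ has probability at least a fixed $\lambda\in(0,1/2]$.*

Assumption 1 multiplies one factor per segment, as Wang et al. do in proving their Proposition 1. It includes deterministic listeners $\arg\max_y s_y(x)$ without ties. Assumption 2 describes a substitution experiment with randomly spliced stimuli.

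Constants $c,C>0$ depend only on $\lambda$ and may change between occurrences. Norms are Euclidean unless marked, and logarithms are natural.

### 3.2 Equivalence of the Two Definitions

Let $x^{t\leftarrow a}$ be $x$ with segment $t$ replaced by $a$, and let $Y$ be the reported word. Define
$$\Gamma_t(a,b)=\mathbb E\,\mathrm{TV}\big(g(X^{t\leftarrow a}),g(X^{t\leftarrow b})\big),\qquad
S_t(a,b)=\mathrm{TV}\big(P_{Y|X_t=a},P_{Y|X_t=b}\big).$$
The linguistic criterion is $\Gamma_t(a,b)=0$, and the statistical criterion is $S_t(a,b)=0$. We call $\Gamma_t(a,b)$ the *strength* of the contrast.

**Proposition 1.** *Under Assumptions 1 and 2,*
$$S_t(a,b)\le\Gamma_t(a,b)\le(M-1)S_t(a,b),$$
*and the factor $M-1$ is best possible.*

### 3.3 Problem Formulation

A training example is $(t,X_t,Y)$, with a fresh utterance $X$ and a uniformly random position $t$. *Phoneme discovery* asks which segments contrast. *Word learning* asks for the listener.

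Let $n(M,T,\epsilon)$ be the least number of examples that suffices, under Assumptions 1–3, to output a listener within distance $\epsilon$ of the true one with probability $2/3$.

Let $\phi(x)\in\{0,1\}^N$ concatenate the one-hot codes of the segments, so that $N\le T/\lambda$. Put
$$\psi(x)=\big(1,\ \phi(x)-\mathbb E\phi\big),\qquad \chi(g)=\big(\mathbb E[g_y(X)\psi(X)]\big)_{y}.$$
Knowing $\chi(g)$ is equivalent to knowing all single-segment posteriors. The precision needed for word learning is
$$\delta(M,T,\epsilon)=\inf\big\{\|\chi(f)-\chi(g)\|:\ f,g\in\mathcal G,\ \mathrm{dist}(f,g)\ge\epsilon\big\},$$
where the infimum also ranges over admissible alphabets and laws.

## 4 Learners and Guarantees

### 4.1 Two learners

The *phoneme test* estimates each $P_{Y|X_t=a}$ by counting. It declares $a$ and $b$ different if their estimates are more than $\epsilon/(2M)$ apart in total variation.

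The *word learner* estimates $\chi$ and returns a member of $\mathcal G$ whose statistics are closest to the estimate.

### 4.2 Theoretical Guarantee

**Theorem 1.** *(Phonemes) Under Assumptions 1–3, suppose there are at least $CTM^2(M+\log T)/\epsilon^2$ examples. With probability $2/3$, the phoneme test separates every pair with $\Gamma_t(a,b)\ge\epsilon$ and no pair with $\Gamma_t(a,b)=0$.*

If every contrast has strength at least $\epsilon$, this recovers the inventory at each position exactly.

**Theorem 2.** *(Words) Under Assumptions 1–3, there is $\epsilon_0>0$, depending only on $\lambda$, such that the following holds for $M\ge2$ and $\epsilon\le\epsilon_0$. Put*
$$k=\log(1/\epsilon),\qquad \Lambda=\log k+M\log M.$$

*(a) For every $T$, both $\log(1/\delta(M,T,\epsilon))$ and $\log n(M,T,\epsilon)$ are at most $C(k+MT\log T)$. If $C\log M\le T\le2^M$, both are at least $cMT\log T$.*

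*(b) Both $\sup_T\log(1/\delta(M,T,\epsilon))$ and $\sup_T\log\big(n(M,T,\epsilon)/T^2\big)$ lie between*
$$k(c\Lambda)^{M-1}\quad\text{and}\quad k(C\Lambda)^{M-1}.$$

*The lower bounds hold for uniform binary segments. The upper bounds on $\log(1/\delta)$ remain true if $f$ is an additive argmax without ties and $g$ is an arbitrary listener.*

Both sides of (b) come from one recurrence. Suppose that some words hide a difference between two listeners down to precision $e^{-\kappa}$. One further word, which depends on about $\kappa$ segments, can cancel the remaining discrepancy down to $e^{-c\kappa\log\kappa}$. Conversely, a discrepancy of mass $e^{-\kappa}$ can be concealed only by exchanges of mass at least $e^{-C\kappa\log\kappa}$ that connect further words.

A spanning tree on the words has $M-1$ edges, so the map $\kappa\mapsto\Theta(\kappa\log\kappa)$ is iterated $M-1$ times. Once $\kappa$ exceeds $T$, each new word adds $\Theta(T\log T)$ instead, which gives (a).

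## 5 Analysis

**Forced choice removes the exponential cost.** Suppose the experimenter can offer two candidates $y,y'$, and the listener then reports $y$ with probability $g_y/(g_y+g_{y'})$.

**Corollary 1.** *Under Assumptions 1–3 with finite scores and $\epsilon\le\epsilon_0$, word learning needs at most $T^2(M/\epsilon)^{O(\log\log(M/\epsilon))}$ single-segment forced-choice examples.*

**Limitation.** The lower bounds are worst-case statements about single-segment examples. They say nothing about learners that see whole utterances. Each hard pair contains a stochastic listener, and we do not prove the same lower bounds when the listener is promised to be deterministic.

The hard listeners have very large weights, and those in (b) also use very long words. We do not cover phonotactic dependence or continuous acoustics. The polynomial in Theorem 1 is not claimed to be optimal.

## 6 Conclusion

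Under Assumptions 1–3, single-segment posteriors identify both the phonemes and the listener's word judgments. The phonemic contrasts can be recovered at polynomial cost, while the word judgments have the exponential and doubly exponential worst-case costs of Theorem 2. In this model, the examples used by the information quantizer are therefore far more informative about phonemes than about words.

## A Proofs of Theoretical Results

### A.1 Phoneme discovery

*Proof of Proposition 1.* Independence gives $P_{Y|X_t=a}=\mathbb E\,g(X^{t\leftarrow a})$, so the first inequality follows from convexity.

For the second, we may assume by continuity that the scores are finite. The difference $s_y(x^{t\leftarrow a})-s_y(x^{t\leftarrow b})$ does not depend on $x$. Order the words so that it is nonincreasing in $y$. Then $g_y(x^{t\leftarrow a})/g_y(x^{t\leftarrow b})$ is nonincreasing for every $x$. Hence the partial sums
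$$F_j(x)=\sum_{y<j}\big(g_y(x^{t\leftarrow a})-g_y(x^{t\leftarrow b})\big),\qquad 1\le j<M,$$
are nonnegative, and their maximum is the total variation distance. Therefore
$$\Gamma_t(a,b)\le\sum_j\mathbb EF_j\le(M-1)S_t(a,b).$$

For sharpness, take $X_1$ uniform on $\{0,1\}$ and $X_2$ uniform on $\{0,\dots,M-2\}$. The scores $y(x_1+x_2)-y^2/2$ have unique maximizer $x_1+x_2$. For this listener, $\Gamma_1(0,1)=1$ and $S_1(0,1)=1/(M-1)$. ∎

*Proof of Theorem 1.* An empirical law on $M$ symbols, based on $m$ samples, has total variation error above $\eta$ with probability at most $2^Me^{-2m\eta^2}$. Each example shows a given $(t,a)$ with probability at least $\lambda/T$. Chernoff and union bounds therefore make all posterior estimates accurate to $\epsilon/(5M)$ with probability $2/3$.

By Proposition 1, the estimated distance is then at most $2\epsilon/(5M)$ when $\Gamma_t=0$ and at least $3\epsilon/(5M)$ when $\Gamma_t\ge\epsilon$. ∎

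### A.2 Precision and sample size

**Proposition 2.**
$$\frac{c}{\sqrt M\,\delta(M,T,3\epsilon)}\le n(M,T,\epsilon)\le\frac{CT^2}{\delta(M,T,\epsilon)^2}.$$

*Proof.* From one example, form an array that is zero outside row $Y$. In that row, put $1$ in the constant coordinate and $T$ times the centered one-hot code of $X_t$ in block $t$. This array has mean $\chi(f)$ and mean squared norm at most $1+T^2$. An average of $CT^2/\delta^2$ copies has error below $\delta/2$ with probability $2/3$. The word learner's output $g$ then satisfies $\|\chi(f)-\chi(g)\|<\delta$, so $\mathrm{dist}(f,g)<\epsilon$.

Conversely, by Cauchy–Schwarz, the laws of one example under $f$ and $g$ differ by at most $\sqrt{M/\lambda}\,\|\chi(f)-\chi(g)\|$ in total variation. If $\mathrm{dist}(f,g)\ge3\epsilon$, no output is correct for both. The laws of the whole sample must then differ by at least $1/3$. ∎

### A.3 Upper bounds for word learning

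Fix listeners with $\mathrm{dist}(f,g)\ge\epsilon$. We assume either that both have finite additive scores, or that $f$ is an additive argmax without ties. Limits in $\mathcal G$ follow by continuity, after halving $\epsilon$.

**Lemma 1.** *There are additive functions $d_y$ and functions $\rho_{yy'}$ with values in $[0,1]$ such that:*

- $\sum_{y,y'}\mathbb E\rho_{yy'}=\mathrm{dist}(f,g)$;
- $\rho_{yy'}(x)>0$ *implies* $d_y(x)>d_{y'}(x)$;
- *for every $\theta=(\theta_y)_y$,*
$$\langle\theta,\chi(f)-\chi(g)\rangle=\sum_{y,y'}\mathbb E\big[\rho_{yy'}\,(\theta_y-\theta_{y'})\cdot\psi\big].\tag{1}$$

*Proof.* Set $\rho_{yy'}=(f_y-g_y)^+(g_{y'}-f_{y'})^+/\mathrm{TV}(f,g)$ pointwise, with $0/0=0$. These terms sum to $\mathrm{TV}(f,g)$. Also $f_y-g_y=\sum_{y'}(\rho_{yy'}-\rho_{y'y})$, which gives (1).

If both listeners have finite scores, let $d_y$ be the score of $f$ minus the score of $g$. The second property holds because $f_y/g_y\propto e^{d_y}$. If $f$ is an argmax, let $d_y$ be its score. Only the winning word can have $f_y>g_y$. ∎

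We will find a short $\theta$ that makes (1) large.

**Lemma 2.** *Suppose $A$ is an integer matrix and $Aa\ge b$ is feasible. Then there is a solution whose entries are bounded in absolute value by the largest absolute subdeterminant of $[A\,|\,b]$.*

*Proof.* A minimal face of the polyhedron is the solution set of a subsystem $A'a=b'$. Choose a maximal nonsingular submatrix of $A'$, set the other variables to zero, and apply Cramer's rule. The denominator is a nonzero integer. ∎

*Proof of the upper bounds in Theorem 2(a).* Consider the constraints $(a_y-a_{y'})\cdot\phi(x)\ge1$, one for each $(x,y,y')$ with $\rho_{yy'}(x)>0$. Every additive function is linear in $\phi$, so a large multiple of $d$ satisfies them.

There are $MN$ unknowns, and each augmented row has norm $\sqrt{2T+1}$. Lemma 2 and Hadamard's inequality give a solution with entries at most $e^{CMT\log T}$. Rewriting it in the coordinates $\psi$ gives $\theta$ with $\|\theta\|\le e^{CMT\log T}$ for which (1) is at least $\epsilon$. Thus $\delta\ge\epsilon e^{-CMT\log T}$, and Proposition 2 bounds $n$. ∎

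To remove the dependence on $T$, we show that a concentrated additive function is close to a combination of a few integer-valued ones. We use the following published results. For (i), (ii) and Minkowski's theorem, see Tao and Vu (2006).

(i) *Esseen's inequality.* Every real random variable $S$ satisfies $\mathbb P\{|S|\le1\}\le C\int_{-1}^1|\mathbb Ee^{2\pi i\tau S}|\,d\tau$.

(ii) *Balog–Szemerédi–Gowers.* Suppose a finite $A\subset\mathbb Z^N$ has at least $|A|^3/D$ solutions of $a_1+a_2=a_3+a_4$, with $D\ge2$. Then some $A'\subset A$ has $|A'|\ge D^{-C}|A|$ and $|A'+A'|\le D^C|A'|$.

(iii) *Gowers et al. (2025, Theorem 1.3).* If $A\subset\mathbb Z^N$ is finite and $|A+A|\le D|A|$, then some subset of size at least $D^{-C}|A|$ has affine dimension at most $C\log D$.

(iv) *Blichfeldt's inequality and Minkowski's second theorem.* Let $\mathcal L$ be a lattice of rank $p$. A $p$-dimensional lattice polytope containing $q$ lattice points has volume at least $(q-p)\det\mathcal L/p!$. Moreover, $\mathcal L$ contains $p$ independent vectors whose norms have product at most $p^{p/2}\det\mathcal L$.

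**Lemma 3.** *Let $\kappa\ge3$, and let $s$ be additive with $\mathbb P\{|s(X)|\le1\}\ge e^{-\kappa}/2$. Then*
$$s=b+\Big(\sum_{i=1}^p a_iz_i+v\Big)\cdot\phi,$$
*where $b$ and the $a_i$ are real, the $z_i\in\mathbb Z^N$ are nonzero, and*
$$p\le C\kappa,\qquad \prod_i\|z_i\|\le\kappa^{C\kappa},\qquad \|v\|\le e^{C\kappa}.$$

*Proof.* Write $s=b+w\cdot\phi$ with one zero coordinate in each block of $w$. Let $R=\|w\|$. If $R\le e^{C'\kappa}$, take $p=0$ and $v=w$. So assume $R>e^{C'\kappa}$, with $C'$ chosen below.

*Many lattice points lie near a line.* Let $\Delta$ denote distance to the integer lattice. We have $1-\cos2\pi u\ge8\Delta(u)^2$. Pairing each symbol with the zero symbol of its block gives
$$|\mathbb Ee^{2\pi i\tau w_t(X_t)}|^2\le1-16\lambda^2\sum_a\Delta(\tau w_t(a))^2.$$
By independence, $|\mathbb Ee^{2\pi i\tau s}|\le\exp(-8\lambda^2\Delta(\tau w)^2)$. By (i), the set of $\tau\in[-1,1]$ with $\Delta(\tau w)\le C\sqrt\kappa$ has measure at least $e^{-C\kappa}$.

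Put $u=w/R$. For an integer $m$, let $z(m)$ be a nearest lattice point to $mu$, and let $e(m)=mu-z(m)$. Round the values $\tau R$ to integers and thin the resulting set. This gives a radius $1\le r\le C\sqrt\kappa$ and a set of integers $G\subset[-R-1,R+1]$, with gaps greater than $2r$, such that
$$|G|\ge e^{-C\kappa}R,\qquad \|e(m)\|\le r\quad(m\in G).$$
The map $z$ is injective on $G$. Let $A=z(G)$.

*These points have additive structure.* Draw $m,m'$ independently and uniformly from $G$. Then $\|e(m+m')\|\le2r$, and
$$\xi:=z(m)+z(m')-z(m+m')=e(m+m')-e(m)-e(m')$$
has entries in $\{0,\pm1\}$. At a nonzero entry, at least two of the three errors have absolute value at least $1/4$.

Let $J(m)=\{i:|e_i(m)|\ge1/4\}$ and $Q=J(m)\cap J(m')$. Then $\xi$ is supported on $J(m+m')\cup Q$, which has at most $80r^2$ elements. Since $m$ and $m'$ are independent, $I(Q;m)\le I(Q;m\mid m')\le H(Q\mid m')$. Hence
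$$H(Q)\le H(Q\mid m)+H(Q\mid m')\le32r^2\log2.$$
Revealing $m+m'$, then $Q$, then $\xi$ gives
$$H\big(z(m)+z(m')\big)\le\log(4R+5)+C\kappa\le\log|A|+C\kappa.$$
Collision probability is at least $e^{-H}$, so $A$ has at least $e^{-C\kappa}|A|^3$ additive quadruples. By (ii) and (iii), some $A''\subset A$ has size at least $e^{-C\kappa}R$ and affine dimension $p\le C\kappa$. These constants do not depend on $C'$. Choose $C'$ so that $|A''|\ge2p+2$.

*Their span has small determinant.* Let $V$ be the span of $A''-A''$, and let $\mathcal L=V\cap\mathbb Z^N$. The convex hull of $A''$ lies within distance $r$ of a segment of length $2R+2$. Projecting that segment onto the affine hull bounds the volume of the convex hull by $(2R+2+2r)(2r)^{p-1}$. By (iv),
$$\det\mathcal L\le p!\,e^{C\kappa}(2r)^p\le\kappa^{C\kappa},$$
and $V$ has a basis of integer vectors $z_i$ with $\prod_i\|z_i\|\le\kappa^{C\kappa}$.

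Finally, $A''$ contains points $z(m),z(m')$ with $m-m'\ge|A''|-1$. The vector $R(z(m)-z(m'))/(m-m')$ lies in $V$ and is within $2rR/(m-m')\le e^{C\kappa}$ of $w$. ∎

*Proof of the upper bounds in Theorem 2(b).* Define
$$\kappa_1=k+2\log M+3,\qquad \kappa_{i+1}=C_1\kappa_i\log\kappa_i,$$
where $C_1\ge2$ is chosen last. We prove that $\|\chi(f)-\chi(g)\|\ge e^{-\kappa_M}$.

*Step 1: find a gap among the exchanges.* Give the pair $\{y,y'\}$ weight $\max(\mathbb E\rho_{yy'},\mathbb E\rho_{y'y})$. Build a maximum spanning tree greedily, with edge weights $m_1\ge\dots\ge m_{M-1}$, and set $m_M=0$. We have $m_1\ge\epsilon/M^2\ge e^{-\kappa_1}$.

Let $j\ge1$ be the first index with $m_{j+1}<e^{-\kappa_{j+1}}$, and keep the forest formed by the first $j$ edges. Its $i$th edge has weight at least $e^{-\kappa_i}$. Every pair in different components has weight below $e^{-\kappa_{j+1}}$. Writing $\kappa=\kappa_j$, we have $\sum_{i\le j}\kappa_i\le2\kappa$ and $M^2\le e^\kappa$.

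*Step 2: choose a common scale.* Orient edge $i$ as $(y,y')$ so that $\mathbb E\rho_{yy'}=m_i$. Write $\rho_i=\rho_{yy'}$ and $D_i=d_y-d_{y'}$. Choose a median of $D_i$ under the measure $\rho_i\,d\mathbb P$. It is positive by Lemma 1. Divide all the $d_y$ by the largest of these $j$ medians. Then $\mathbb P\{|D_i|\le1\}\ge e^{-\kappa_i}/2$ for every $i\le j$, and some edge $i^*$ satisfies
$$\mathbb E\big[\rho_{i^*}\mathbf 1\{D_{i^*}\ge1\}\big]\ge e^{-\kappa}/2.\tag{2}$$

Apply Lemma 3 to each $D_i$ with its own parameter $\kappa_i$. This gives
$$D_i(x)=a_i\cdot Z_i(x)+v_i\cdot(\phi(x)-\mathbb E\phi).$$
Each coordinate $\zeta$ of $Z_i$ is either the constant $1$ or a function $z\cdot\phi$ shifted by an integer so that $|\mathbb E\zeta|\le1$. Set $b_\zeta=1$ or $b_\zeta=\|z\|$, respectively. Over the whole forest there are at most $C\kappa$ coordinates, and
$$\prod_\zeta b_\zeta\le\kappa^{C\kappa},\qquad \|v_i\|\le e^{C\kappa}.$$

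For $y,y'$ in one component, adding these expressions with signs along the path gives
$$d_y(x)-d_{y'}(x)=A_{yy'}(x)\cdot a+V_{yy'}(x).$$
Here $a=(a_1,\dots,a_j)$, the row $A_{yy'}(x)$ has integer entries $0$ or $\pm\zeta(x)$, and $V_{yy'}$ collects the terms involving the $v_i$.

*Step 3: shorten the coefficients.* Hoeffding's inequality gives
$$\mathbb P\{|w\cdot(\phi-\mathbb E\phi)|>U\|w\|\}\le2e^{-U^2}.$$
Take $U=C_2\kappa$ with $C_2\ge1$. Call $x$ *typical* if this deviation occurs for none of the vectors $z$ and $v_i$. The probability $q$ of being atypical is at most $C\kappa e^{-U^2}$. On typical points,
$$|\zeta(x)|\le2Ub_\zeta,\qquad |V_{yy'}(x)|\le B:=Ue^{C\kappa}.$$

For each typical $x$ and each same-component pair with $\rho_{yy'}(x)>0$, impose
$$A_{yy'}(x)\cdot a'\ge\min\{A_{yy'}(x)\cdot a,\ 2B\}.$$
The vector $a$ is feasible, and the right sides lie in $[-B,2B]$. Lemma 2 gives a solution with entries at most
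$$\lceil C\kappa\rceil!\cdot2B\prod_\zeta(2Ub_\zeta)\le U^{C\kappa}.$$

Replace $a$ by $a'$ in the edge functions $D_i$, keeping the $v_i$. Define $d'_y$ to have these differences along the forest and to vanish at one root in each component. Then $d'_y=\theta_y\cdot\psi$ with $\|\theta\|\le L:=U^{C\kappa}$, where this $C$ is independent of $C_1$ and $C_2$. For every constrained triple,
$$d'_y(x)-d'_{y'}(x)\ge\min\{d_y(x)-d_{y'}(x),\,B\}>0.\tag{3}$$

*Step 4: evaluate (1).* By (2) and (3), typical same-component terms contribute at least $e^{-\kappa}/2-q$. For the remaining terms use Cauchy–Schwarz, together with $\rho^2\le\rho$ and $\mathbb E(d'_y-d'_{y'})^2\le4L^2$. The last bound holds because $\mathbb E\psi\psi^\top\preceq I$. We obtain
$$\langle\theta,\chi(f)-\chi(g)\rangle\ge\tfrac12e^{-\kappa}-q-2M^2L\big(\sqrt q+e^{-\kappa_{j+1}/2}\big).$$

We have $\log L\le C\kappa\log(C_2\kappa)$ and $q\le C\kappa e^{-C_2^2\kappa^2}$. Choose $C_2$ so that the terms involving $q$ total at most $e^{-\kappa}/8$ for all $\kappa\ge3$. Then choose $C_1$ so that the last term is also at most $e^{-\kappa}/8$. It follows that
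$$\|\chi(f)-\chi(g)\|\ge\frac{e^{-\kappa}}{4L}\ge e^{-\kappa_{j+1}}\ge e^{-\kappa_M}.$$

*Step 5: solve the recurrence.* With $\ell=\log\kappa_M$, we have $\kappa_M\le\kappa_1(C_1\ell)^{M-1}$. Therefore
$$\ell\le\log\kappa_1+M\log(C_1\ell)\le\log\kappa_1+\ell/2+M\log(2C_1M),$$
so $\ell\le C\Lambda$. Since $\kappa_1\le kC^{M-1}$, this gives $\kappa_M\le k(C\Lambda)^{M-1}$. Proposition 2 gives the bound on $n/T^2$. ∎

### A.4 Lower bounds for word learning

Throughout this section, $X$ is uniform on $\{\pm1\}^T$ and $T\ge C\log M$.

**Lemma 4.** *There is $c_0>0$ such that, for every large $p$, some function $h(z)=\mathrm{sign}(u\cdot z)$ on $\{\pm1\}^p$, with $u\cdot z$ never zero, has these properties:*

1. *If $a\cdot z\ge1$ whenever $h(z)=1$, then $\|a\|_\infty\ge H_p:=8p^{c_0p}$.*
2. *Each of $h^{-1}(1)$ and $h^{-1}(-1)$ contains an edge of the cube in every direction.*

*Proof.* For $p$ a power of two, Håstad (1994) constructs a threshold function whose integer representations all have a weight of size $p^{\Omega(p)}$. We may absorb a threshold into one extra variable and add dummy variables to reach any large dimension. The resulting function is odd. If $a$ satisfies the hypothesis of property 1, rounding $pa$ to the nearest integer vector preserves all signs. This proves property 1 for a small enough $c_0$.

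Both level sets have density $1/2$. If either had no edge in direction $i$, flipping $z_i$ would always flip $h$. A threshold function is monotone or antitone in each coordinate, so we would have $h=\pm z_i$. This contradicts property 1. ∎

**The first listener.** Put $\beta=3\sqrt\epsilon$ and $K_0=\log_2(1/\beta)$. For $1\le j<M$, define
$$p_j=\lfloor\min(K_{j-1},T)/4\rfloor,\qquad K_j=K_{j-1}+c_0p_j\log_2p_j.$$
Set $B_j=\beta2^{K_j}$, so that $B_0=1$ and $B_j=B_{j-1}H_{p_j}/8$. Taking $\epsilon_0$ small and $C$ large makes every $p_j$ large. In particular, $H_{p_j}\ge4p_j$ and $K_j\ge K_0+j$. Let $h_j$ be the function of Lemma 4 in dimension $p_j$.

Choose prefix-free binary strings $\pi_0,\dots,\pi_{M-1}$ with $|\pi_j|\le2\log_2(j+1)+1$. Divide the utterance into an even register and an odd register, each of length $\lfloor T/2\rfloor$.

A word $j\ge1$ is *open* if the register of its parity starts with $\pi_j$. Its *data* are the next $p_j$ bits of that register. It *fires* if it is open and $h_j$ equals $1$ on its data. Word $0$ is always open and always fires. At most three words are open on any utterance.

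Let $f$ report the largest word that fires. This listener belongs to $\mathcal G$. Indeed, give word $0$ score zero. Give word $j$ the linear form defining $h_j$, minus a large multiple of the number of mismatches with $\pi_j$. That score is positive if $j$ fires and negative otherwise. Multiplying the scores by sufficiently fast-growing positive constants makes $f$ their unique maximizer.

For affine scores $s_y=\theta_y\cdot(1,x)$ with $s_0=0$, define
$$\mathcal R(\theta)=\mathbb E\log\sum_{y\text{ open at }X}e^{\,s_y(X)-s_{f(X)}(X)},$$
where $f(X)$ here denotes the reported word.

**Lemma 5.** *If $\mathcal R(\theta)\le\beta$, then $\|\theta\|\ge B_{M-1}$.*

*Proof.* Let $W_j$ be the largest absolute coefficient of $s_j$ on the data bits of word $j$. We show by induction that $W_j\ge B_j$.

At step $j$, condition one register to start with $(\pi_{j-1},z)$ and the other to start with $(\pi_j,z')$. Here $z$ and $z'$ have lengths $p_{j-1}$ and $p_j$, with $p_0=0$. The number of fixed bits is at most
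$$4\log_2(j+1)+2+K_{j-1}/2\le K_{j-1}-2,$$
because $K_{j-1}\ge K_0+j-1$ and $K_0$ is large. The integrand of $\mathcal R$ is nonnegative, so its conditional mean is at most $\eta:=B_{j-1}/4$.

This conditioning determines the reported word, and the open words are exactly $0$, $j-1$ and $j$. Let $\bar s_y(z,z')$ be the conditional mean of $s_y$. It is affine in $(z,z')$. For each open $y$,
$$\bar s_y(z,z')\le\bar s_f(z,z')+\eta.\tag{4}$$

For $j=1$, Jensen's inequality gives $\log(1+e^{-h_1(z')\bar s_1(z')})\le1/4$, so $h_1(z')\bar s_1(z')\ge1$. Comparing $z'$ with $-z'$ removes the constant term. Lemma 4 then gives $W_1\ge H_{p_1}\ge B_1$.

Now let $j\ge2$. Let $w$ be the coefficient vector of $\bar s_{j-1}$ on $z$, and put $W=\|w\|_\infty=W_{j-1}\ge4\eta$. Choose a sign vector $u$ with $w\cdot u=\|w\|_1$. By property 2 of Lemma 4, there is also $u'$ with
$$h_{j-1}(u')=1,\qquad w\cdot u'\le\|w\|_1-2W.$$
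Consider the affine function
$$A(z')=2\bar s_j(0,z')-\bar s_{j-1}(0,z').$$

Suppose $h_j(z')=1$. Then word $j$ wins for every $z$. Apply (4) against word $j-1$ at $z=u$, and against word $0$ at $z=-u$. Adding the two inequalities gives
$$A(z')\ge\|w\|_1-2\eta.$$

Suppose instead that $h_j(z')=-1$. Then word $j-1$ wins at $z=u'$ and word $0$ wins at $z=-u'$. Apply (4) with $y=j$ at both points and add. This gives
$$A(z')\le w\cdot u'+2\eta\le\|w\|_1-2W+2\eta.$$

Since $h_j$ is odd, the linear part $a$ of $A$ satisfies $a\cdot z'\ge W-2\eta\ge W/2$ whenever $h_j(z')=1$. Hence $\|a\|_\infty\ge WH_{p_j}/2$.

It remains to show that this large coefficient comes from $s_j$. When $h_j(z')=-1$, apply (4) between words $0$ and $j-1$ at $z=\pm u'$. This gives
$$|\bar s_{j-1}(0,z')|\le w\cdot u'+\eta\le p_jW.$$
The set $h_j^{-1}(-1)$ contains an edge in every direction, so each coefficient of $\bar s_{j-1}$ on $z'$ is at most $p_jW$ in absolute value. Therefore
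$$W_j\ge\tfrac12\big(WH_{p_j}/2-p_jW\big)\ge WH_{p_j}/8\ge B_j.\qquad∎$$

**Lemma 6.** *There is $g\in\mathcal G$ with $\mathrm{dist}(f,g)\ge\epsilon$ and $\|\chi(f)-\chi(g)\|\le4\sqrt M/B_{M-1}$.*

*Proof.* Write $B=B_{M-1}$, and let $\theta$ minimize $\mathcal R(\theta)+2\|\theta\|^2/B^2$. Since $\mathcal R(0)\le\log3<2$, we have $\|\theta\|<B$. Lemma 5 gives $\mathcal R(\theta)>\beta$.

Let $g_y(x)$ be proportional to $e^{s_y(x)}$ on the open words and zero on the others. Sending the penalty for prefix mismatches to infinity shows that $g\in\mathcal G$. Stationarity gives
$$\mathbb E\big[(g_y-f_y)(1,X)\big]=-4\theta_y/B^2\qquad(y\ge1).$$
These rows have total norm at most $4/B$, and the row for $y=0$ is minus their sum. Block $t$ of $\psi$ is $(X_t/2,-X_t/2)$, so the bound on $\chi$ follows.

Let $H(g(x))$ be the entropy of the reported word given $x$. Expanding the logarithm and using stationarity,
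$$\beta<\mathcal R(\theta)=\mathbb E\,H(g(X))+\langle\theta,\nabla\mathcal R(\theta)\rangle\le\mathbb E\,H(g(X)).$$
A law on at most three points that gives one point mass $1-u$ has entropy at most $3\sqrt u$. By Jensen's inequality, $\beta\le3\sqrt{\mathrm{dist}(f,g)}$, so $\mathrm{dist}(f,g)\ge\epsilon$. ∎

*Proof of the lower bounds in Theorem 2.* Lemma 6 gives
$$\log_2\frac1{\delta(M,T,\epsilon)}\ge K_{M-1}-K_0-2-\tfrac12\log_2M.\tag{5}$$
While $K_{j-1}\le T$, we have
$$K_j\ge cK_{j-1}\log K_{j-1}\ge16K_{j-1}.\tag{6}$$
Once $K_{j-1}>T$, each step adds at least $cT\log T$.

For (a), the condition $C\log M\le T\le2^M$ forces $M$ to be large. By (6), the first phase lasts at most $M/4+1$ steps. At least $M/2$ steps remain, so the right side of (5) is at least $cMT\log T$.

For (b), define the $K_j$ without the cap $T$, and then take $T=\lceil K_{M-2}\rceil$. This leaves the recurrence unchanged and satisfies $C\log M\le T\le K_{M-1}$. Put $\ell_j=\log K_j$. Since $K_0$ is large, (6) gives $\ell_j\ge\ell_{j-1}+\frac12\log\ell_{j-1}$. Thus $\ell_j\ge\ell_0+j$, and substituting this back gives $\ell_j\ge c(j+1)\log(j+2)$.

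By concavity, $\log(j+2)\ge\frac{j+1}{M-1}\log M$ for $0\le j\le M-2$. Together with $(M-1)!\ge((M-1)/e)^{M-1}$, this yields
$$\prod_{j=0}^{M-2}\ell_j\ge\max\{\ell_0,\ cM\log M\}^{M-1}.$$
Since $K_0\ge k/2$, inequality (6) now gives $K_{M-1}\ge k(c\Lambda)^{M-1}$. Also $K_{M-1}\ge16^{M-1}K_0$, so the right side of (5) is at least $K_{M-1}/2$.

Finally, apply these bounds with $3\epsilon$ in place of $\epsilon$ and use Proposition 2. The factor $c/\sqrt M$, and the division by $T^2$ in (b), change only the constants. ∎

### A.5 Forced choice

*Proof of Corollary 1.* For each pair of words, $f^{yy'}=f_y/(f_y+f_{y'})$ defines a two-word log-linear listener. Let $\delta'=\delta(2,T,\epsilon/M^2)$. Using $CM^2T^2/\delta'^2$ examples per pair, estimate the statistics of all pairs with error below $\delta'/2$. This succeeds with probability $2/3$.

Return any finite-score listener $g$ that fits all the estimates with error below $\delta'/2$. The true listener is one such choice. Then $\mathbb E|f^{yy'}-g^{yy'}|<\epsilon/M^2$ for every pair. Pointwise,
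$$|f_y-g_y|\le\sum_{y'\ne y}|f_yg_{y'}-f_{y'}g_y|\le\sum_{y'\ne y}|f^{yy'}-g^{yy'}|,$$
so $\mathrm{dist}(f,g)\le\epsilon$. Theorem 2(b) with two words gives $1/\delta'\le(M/\epsilon)^{O(\log\log(M/\epsilon))}$, which proves the stated sample bound. ∎
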